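# Strong ε-Subdifferentials in Vector Optimization: Fenchel-Moreau Type Theorems and the Role of the Lattice Order

Claude

*Autonomous unpublished manuscript*

We determine when proper lower semicontinuous cone-convex mappings can be approximated at every point by continuous affine minorants. On the effective domain, this means that the strong ε-subdifferentials are nonempty for all errors interior to the cone. For a Banach objective space with a closed, normal and solid cone, the property holds for all such mappings on all Banach spaces if and only if the objective space is an order complete vector lattice. For a finite-dimensional objective space with a solid non-simplicial cone, and a Banach space $X$, it holds for all such mappings if and only if $X$ is finite-dimensional, and for all coercive ones if and only if $X$ is reflexive. It always holds for those that are continuous on their domain. For finite-dimensional objective spaces we deduce an asymptotic sum rule for Benson proper ε-subdifferentials, free of qualification and regularity conditions, which obeys the same classification.

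*Keywords:* Vector optimization, strong ε-subdifferential, proper ε-subdifferential, Fenchel-Moreau theorem, affine minorant, vector lattice, reflexivity

*2020 Mathematics Subject Classification:* 90C48, 90C29, 49J52, 46A40, 46B10

## 1. Introduction

In [12], Gutiérrez, Huerga, Jiménez and Novo introduced the $(C,\varepsilon)$-strong subdifferential for a general ordering cone. Following El Maghri [8], they expressed the Benson proper ε-subdifferential of $f+g$ through proper ε-subgradients of $f$ and strong ε-subgradients of $g$. The existence of the latter is built into a regularity hypothesis on $g$.

In scalar convex analysis, existence is not an issue. By the Fenchel-Moreau theorem, a proper lower semicontinuous convex function has ε-subgradients throughout its domain for every $\varepsilon>0$. This is what makes the ε-subdifferential of Brøndsted and Rockafellar [6] useful, and it underlies the qualification-free calculus of Hiriart-Urruty and Phelps [14]. Our purpose is to find out when the same is true of the strong ε-subdifferential. We call the corresponding approximation by affine minorants the *Fenchel-Moreau property* (Definition 2.2).

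Several cases are known. In order complete lattices one has the Hahn-Banach-Kantorovich theorem [17, 18], and Fenchel-Moreau theorems for lattice-valued mappings appear in [7, 16]. The representation of convex operators as suprema of continuous affine mappings was studied by Borwein, Penot and Théra [5]. Without a lattice order, strong subgradients exist at interior points of continuity under suitable completeness or compactness conditions [4, 9, 24]. The case where both spaces are finite-dimensional is treated in [10, 19, 22]. Set-valued conjugation [13] works for general cones, but its minorants take half-spaces as values and do not yield strong subgradients. To our knowledge, the case of a non-lattice order and an infinite-dimensional domain with empty interior has not been settled, even for the Lorentz cone of $\mathbb R^3$.

We work with a closed, normal and solid cone $D$ in a Banach space $Y$, and with proper $D$-convex mappings that are lower semicontinuous in the sense of Penot and Théra [20]. Our first result is that all these mappings, on all Banach spaces, have the Fenchel-Moreau property if and only if $Y$ is an order complete vector lattice. Otherwise one of them has no continuous affine minorant at all. This is a counterpart of the Bonnice-Silverman-To theorem on the Hahn-Banach extension property [3, 15, 23]. It contrasts with the existence of subgradients at interior points, which does not force a lattice order.

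We then determine what survives when $Y$ is finite-dimensional, $D$ is not simplicial and $X$ is a Banach space. The Fenchel-Moreau property holds

* for all the above mappings on $X$ if and only if $\dim X<\infty$;
* for all the coercive ones if and only if $X$ is reflexive;
* for all those whose restriction to the effective domain is continuous, whatever $X$ is.

Section 2 contains the notation and some elementary facts. The counterexamples and the lattice characterization are in Section 3. Sections 4 and 5 deal with mappings continuous on their domain and with coercive mappings. In Section 6 we obtain an asymptotic Moreau-Rockafellar type theorem for finite-dimensional $Y$ and convex error sets with $C+D=C$. It needs neither the qualification condition nor the regularity condition of [12], and the classification above is also the classification of its validity.

## 2. Preliminaries

Throughout, $X$ is a real Hausdorff locally convex space, and $Y\neq\{0\}$ is a Banach space ordered by a closed convex pointed cone $D$ that is solid and normal. We fix $e\in\operatorname{int}D$ and use the equivalent norm determined by
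$$\|y\|\le t\iff -te\le y\le te .$$
We write $y<y'$ when $y'-y\in\operatorname{int}D$. In $\overline Y=Y\cup\{+\infty_Y\}$ we agree that $y<+\infty_Y$ for all $y\in Y$.

Let $D^+$ be the positive polar cone and
$$B=\{\nu\in D^+:\nu(e)=1\}.$$
Then $y\in D$ if and only if $\nu(y)\ge0$ for all $\nu\in B$. For $f:X\to\overline Y$ we abbreviate $\nu\circ f$ to $\nu f$, with value $+\infty$ outside $\operatorname{dom}f$. The symbol $x^*\otimes y$ denotes the operator $x\mapsto x^*(x)y$.

Suppose that $\dim Y<\infty$. Then normality is automatic, $B$ is compact, and its relative interior $\operatorname{ri}B$ consists of the strictly positive elements of $B$. For each $\mu\in\operatorname{ri}B$ there is $\kappa\ge1$ such that
$$\|d\|\le\kappa\,\mu(d),\quad\forall\,d\in D. \tag{1}$$
By Yudin's theorem [2], $Y$ is then a lattice if and only if $D$ is *simplicial*, i.e., generated by a basis of $Y$. In that case $Y$ is order complete.

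**Definition 2.1** (see [20]). A mapping $f:X\to\overline Y$ is *lower semicontinuous* if, for every $x\in X$ and every $y\in Y$ with $y<f(x)$, one has $f\ge y$ on a neighborhood of $x$. The set of proper, $D$-convex, lower semicontinuous mappings is denoted by $\mathrm{LC}(X,Y)$.

If $f\in\mathrm{LC}(X,Y)$, then $\nu f$ is proper, convex and lower semicontinuous for all $\nu\in B$.

For $q\in D$ and $x_0\in\operatorname{dom}f$, the strong subdifferential with error $q$ of Kutateladze [18] is
$$\partial^{\rm s}_qf(x_0)=\{T\in\mathcal L(X,Y):f(x)\ge f(x_0)-q+T(x-x_0),\ \forall\,x\in X\}.$$
Put $C(\varepsilon)=\varepsilon C$ for $\varepsilon>0$ and $C(0)=\operatorname{cone}C$. For $\emptyset\ne C\subset D$, the $(C,\varepsilon)$-strong subdifferential of [12] is $\partial^{\rm s}_{C,\varepsilon}f(x_0)=\bigcap_{q\in C(\varepsilon)}\partial^{\rm s}_qf(x_0)$. We denote by $\mathcal A(f)$ the convex set of continuous affine mappings $A:X\to Y$ with $A\le f$.

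**Definition 2.2.** A mapping $f$ has the *Fenchel-Moreau property*, (FM) for short, at $x\in X$ if for every $y\in Y$ with $y<f(x)$ there is $A\in\mathcal A(f)$ such that $y\le A(x)$. It has (FM) if this holds at every point of $X$.

**Remark 2.3.** At $x_0\in\operatorname{dom}f$, (FM) means that $\partial^{\rm s}_{\eta e}f(x_0)\ne\emptyset$ for all $\eta>0$. Equivalently, $\partial^{\rm s}_{C,\varepsilon}f(x_0)\neq\emptyset$ whenever $\varepsilon>0$ and $C$ has a lower bound in $\operatorname{int}D$. A mapping with (FM) is the pointwise supremum of $\mathcal A(f)$. It is also lower semicontinuous, so Definition 2.1 is a necessary condition for (FM).

If $f\in\mathrm{LC}(X,Y)$ and $\mathcal A(f)\neq\emptyset$, we put
$$h_\nu=\sup_{A\in\mathcal A(f)}\nu A,\qquad\nu\in B.$$
This is a proper lower semicontinuous convex minorant of $\nu f$.

**Lemma 2.4.** *Let $f\in\mathrm{LC}(X,Y)$ with $\mathcal A(f)\ne\emptyset$, and let $x\in X$ and $z\in\operatorname{dom}f$.*

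(a) *$f$ has (FM) at $x$ if and only if $h_\nu(x)=\nu f(x)$ for all $\nu\in B$.*

(b) *If $x\notin\operatorname{cl}\operatorname{dom}f$, then $f$ has (FM) at $x$.*

(c) *If $f$ has (FM) at $x+t(z-x)$ for all $t\in(0,1]$, then it has (FM) at $x$.*

(d) *If $f$ has (FM) at every point of $\operatorname{dom}f$ but not at $x$, then $h_\nu(x)<+\infty$ for some $\nu\in B$, and*
$$\{t\in[0,1]:z+t(x-z)\in\operatorname{dom}f\}=[0,\bar t\,]\quad\text{for some }\bar t<1.$$

**Proof.** (a) Necessity is clear. If (FM) fails at $x$, the convex set $\{A(x):A\in\mathcal A(f)\}$ misses $y+\operatorname{int}D$ for some $y<f(x)$. Separation gives $\nu\in B$ with $h_\nu(x)\le\nu(y)<\nu f(x)$.

(b) Take a continuous affine function $\ell$ with $\ell\le0$ on $\operatorname{dom}f$ and $\ell(x)>0$. For $A\in\mathcal A(f)$, use the minorants $A+n\ell(\cdot)e$ with $n$ large.

(c) By (a), $\nu f(x+t(z-x))\le(1-t)h_\nu(x)+th_\nu(z)$ for $t\in(0,1)$. Letting $t\downarrow0$ gives $\nu f(x)\le h_\nu(x)$.

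(d) The first claim follows from (a). Hence $h_\nu$ has a finite upper bound $M$ on the segment $[z,x]$. Since $h_\nu=\nu f$ on $\operatorname{dom}f$, the set in question is $\{t\in[0,1]:\nu f(z+t(x-z))\le M\}$. This is a closed interval containing $0$ but not $1$. □

We shall use the following consequence of convexity. Let $f$ be $D$-convex, $x_0\in\operatorname{dom}f$, and $p$ a seminorm such that $f(x)\ge f(x_0)-e$ whenever $p(x-x_0)\le1$. Then
$$f(x)\ge f(x_0)-(1+p(x-x_0))e,\quad\forall\,x\in X. \tag{2}$$

The next lemma is a form of the classical sandwich theorem (see [17]).

**Lemma 2.5.** *Let $Y$ be an order complete vector lattice, $f$ a proper $D$-convex mapping, $x_0\in X$, $y\in Y$, and $p$ a continuous seminorm with $f\ge y-p(\cdot-x_0)e$. Then there is $T\in\mathcal L(X,Y)$ such that $\|T(\cdot)\|\le p$ and $f\ge y+T(\cdot-x_0)$.*

**Proof.** The formula
$$Q(u)=\inf\{t(f(x)-y)+p(u-t(x-x_0))e:\ t\ge0,\ x\in\operatorname{dom}f\}$$
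defines a sublinear operator with $-p(u)e\le Q(u)\le p(u)e$ and $Q(x-x_0)\le f(x)-y$. The Hahn-Banach-Kantorovich theorem gives a linear $T\le Q$, which has the required properties. □

## 3. The Fenchel-Moreau property and the lattice order

As in proofs of the Bonnice-Silverman-To theorem (see [15]), the starting point is a failure of interpolation. For sets, $F\le G$ means that $a\le b$ for all $a\in F$ and $b\in G$.

**Lemma 3.1.** *If $Y$ is not an order complete vector lattice, there are nonempty bounded sets $F\le G$ and $\eta>0$ such that no $z\in Y$ satisfies $F-2\eta e\le z\le G+2\eta e$. If $\dim Y<\infty$, the sets can be taken finite.*

**Proof.** Suppose that no such data exist, and let $F\le G$ be nonempty and bounded. We choose $z_k$, $k\geq 1$, with $F-2^{-k}e\le z_k\le G+2^{-k}e$. Given $z_k$, we obtain $z_{k+1}$ by interpolating, up to $2^{-k-1}e$, the sets
$$F\cup\{z_k-2^{-k}e\}\le G\cup\{z_k+2^{-k}e\}.$$
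Then $\|z_{k+1}-z_k\|\le3\cdot2^{-k-1}$, and the limit of $(z_k)$ lies between $F$ and $G$.

Now let $F$ be nonempty and bounded, with an upper bound $b_0$. The set $G$ of upper bounds of $F$ lying below $b_0$ is bounded, so there is $z$ with $F\le z\le G$. If $b$ is any upper bound of $F$, a point between $F$ and $\{b,b_0\}$ belongs to $G$, whence $z\le b$. Thus $z=\sup F$, and in particular $Y$ is a lattice. A set $F$ that is only bounded above has the same upper bounds as the bounded set $\{a\vee a_0:a\in F\}$, where $a_0\in F$. So $Y$ is order complete, a contradiction.

If $\dim Y<\infty$, the order intervals $[a-2\eta e,b+2\eta e]$, $a\in F$, $b\in G$, are compact. Hence finitely many of them already have empty intersection. □

Given such data, let $I$ be the disjoint union of $F$ and $G$. Put $(s_i,y_i)=(-1,-a)$ for $i=a\in F$ and $(s_i,y_i)=(1,b)$ for $i=b\in G$, and let $R=\sup_i\|y_i\|$. Then
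$$\text{no }z\in Y\text{ satisfies }\ s_iz\le y_i+2\eta e\ \text{ for all }i\in I. \tag{3}$$
Moreover, for every summable family $(t_i)_{i\in I}$ of nonnegative numbers,
$$\sum_it_iy_i\ge-R\,\Big|\sum_is_it_i\Big|\,e. \tag{4}$$
Indeed, let $\alpha=\sum_{i\in F}t_i$ and $\beta=\sum_{i\in G}t_i$. The left-hand side is $\beta\bar b-\alpha\bar a$, where $\bar a$ and $\bar b$ lie in the closed convex hulls of $F$ and $G$. As $\bar a\le\bar b$, it dominates $(\beta-\alpha)\bar b$.

**Proposition 3.2.** *Suppose that $Y$ is not an order complete vector lattice. Then there are a Banach space $X$ and $f\in\mathrm{LC}(X,Y)$ such that*
$$f(0)=0,\qquad f\ge-R\|\cdot\|e,\qquad\mathcal A(f)=\emptyset .$$
*If $\dim Y<\infty$, then $X$ can be any infinite-dimensional Banach space.*

**Proof.** We need a biorthogonal system in $X\times X^*$ consisting of pairs $(u_n,u_n^*)$ and $(v_{n,i},v_{n,i}^*)$, for $n\ge1$ and $i\in I$, such that:

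* $\|u_n^*\|\le2^{-n}$ and $\|v_{n,i}\|=1$;
* for each $n$, the mapping $x\mapsto(v^*_{n,i}(x))_{i\in I}$ is a bounded operator into $\ell^1(I)$.

Rescaled unit vectors of $\ell^1(J)$ provide one when $J$ is large enough. If $I$ is finite, any infinite biorthogonal system can be relabeled and rescaled in this way, and every infinite-dimensional Banach space has such a system.

Put $\lambda_{n,i}=nv_{n,i}^*$ and consider the closed convex cone
$$K=\Big\{x\in X:\ \lambda_{n,i}(x)\ge0\ \ \forall\,n,i,\quad\sum_is_i\lambda_{n,i}(x)=u_n^*(x)\ \ \forall\,n\Big\}.$$
The linear mappings
$$m_n(x)=\sum_i\lambda_{n,i}(x),\qquad L_n(x)=\sum_i\lambda_{n,i}(x)(y_i+\eta e)$$
are continuous. Define $f(x)=\sum_nL_n(x)$ if $x\in K$ and $\sum_nm_n(x)<\infty$, and $f(x)=+\infty_Y$ otherwise. The series converges absolutely. The domain of $f$ is a convex cone on which $f$ is additive and positively homogeneous, so $f$ is proper and $D$-convex.

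By (4),
$$L_n(x)\ge\big(\eta\,m_n(x)-R2^{-n}\|x\|\big)e,\quad\forall\,x\in K. \tag{5}$$
Hence the continuous mappings
$$f_N(x)=\sum_{n\le N}L_n(x)-R2^{-N}\|x\|e,\qquad N\ge0,$$
are minorants of $f$. The case $N=0$ gives $f\ge-R\|\cdot\|e$.

Let $x\in K$ and $y<f(x)$. If $x\in\operatorname{dom}f$, then $f_N(x)\to f(x)$. Otherwise (5) gives $f_N(x)\ge(\eta\sum_{n\le N}m_n(x)-R\|x\|)e$, and the coefficient tends to $+\infty$. In both cases $y<f_N(x)$ for some $N$, so $f\ge y$ near $x$. Since $K$ is closed, $f$ is lower semicontinuous.

Finally, the point $z_{n,i}=s_iu_n+v_{n,i}/n$ belongs to $K$, and $f(z_{n,i})=y_i+\eta e$. Let $T$ be the linear part of an element of $\mathcal A(f)$. By homogeneity $T\le f$, and so
$$s_iTu_n\le y_i+\big(\eta+\|T\|/n\big)e,\quad\forall\,i\in I.$$
For large $n$ this contradicts (3). □

**Theorem 3.3.** *For a Banach space $Y$ ordered by a closed, normal and solid cone, the following are equivalent:*

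(a) *$Y$ is an order complete vector lattice.*

(b) *For every Hausdorff locally convex space $X$, each $f\in\mathrm{LC}(X,Y)$ has (FM).*

(c) *For every Banach space $X$, each $f\in\mathrm{LC}(X,Y)$ has a continuous affine minorant.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Proposition 3.2.

The remaining implication is the usual sandwich argument. Let $y<f(x_0)$ and $x_1\in\operatorname{dom}f$. Choose a continuous seminorm $p$ such that $f(x)\ge y$ when $p(x-x_0)\le1$, and $f(x)\ge f(x_1)-e$ when $p(x-x_1)\le1$. By (2), applied at $x_1$,
$$f\ge y-Lp(\cdot-x_0)e,\qquad L=\|f(x_1)-y\|+p(x_0-x_1)+2 .$$
Lemma 2.5 gives $A\in\mathcal A(f)$ with $A(x_0)=y$. □

In a nonreflexive space, a variant of the construction can be carried out on a bounded set.

**Proposition 3.4.** *Let $\dim Y<\infty$, let $D$ be non-simplicial, and let $X$ be a nonreflexive Banach space. There is $f\in\mathrm{LC}(X,Y)$, bounded on its closed bounded domain, such that $f(0)=0$ and $\partial^{\rm s}_{\eta e}f(0)=\emptyset$ for some $\eta>0$.*

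**Proof.** Take $I$ finite and $\sigma\in X^*\setminus\{0\}$. For large $r$, the set $\{x:\sigma(x)=1,\ \|x\|\le r\}$ is weakly closed and not weakly compact. By the Kadec-Pełczyński theorem [1, Theorem 1.5.6], a bounded set that is bounded away from zero and not relatively weakly compact contains a basic sequence. Label the terms of such a sequence as $u_n$ and $v_{n,i}$, for $n\ge1$ and $i\in I$, and put $z_{n,i}=s_iu_n+v_{n,i}/n$. Let
$$\Delta=\Big\{\lambda=(\lambda_{n,i}):\lambda_{n,i}\ge0,\ \sum_{n,i}\lambda_{n,i}\le1\Big\},\qquad x(\lambda)=\sum_{n,i}\lambda_{n,i}z_{n,i}.$$
The coordinates of $x(\lambda)$ along $v_{n,i}$ and $u_n$ are $\lambda_{n,i}/n$ and $\sum_is_i\lambda_{n,i}$. Thus $x(\cdot)$ is injective. We define a bounded affine mapping on $K=x(\Delta)$ by
$$f(x(\lambda))=\sum_{n,i}\lambda_{n,i}y_i,$$
and put $f=+\infty_Y$ elsewhere.

Suppose that $x(\lambda^k)\to x$. The coordinates converge, so $\lambda^k$ converges coordinatewise to some $\lambda\in\Delta$. The points $x$ and $x(\lambda)$ have the same coordinates and hence coincide. Thus $K$ is closed.

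Along a subsequence, $\sum_n\lambda_{n,i}^k\to\sum_n\lambda_{n,i}+t_i$ for each $i$, where $t_i\ge0$ by Fatou's lemma. We have
$$\sigma(x(\lambda^k))=\sum_{n,i}s_i\lambda^k_{n,i}+\sum_{n,i}\lambda^k_{n,i}/n,$$
and the last sum tends to $\sum_{n,i}\lambda_{n,i}/n$. Continuity of $\sigma$ therefore forces $\sum_is_it_i=0$. By (4), along this subsequence,
$$f(x(\lambda^k))\to f(x)+\sum_it_iy_i\ge f(x).$$
As the original sequence was arbitrary, $f$ is lower semicontinuous.

If $T\in\partial^{\rm s}_{\eta e}f(0)$, then $Tz_{n,i}\le y_i+\eta e$. Hence $s_iTu_n\le y_i+(\eta+r\|T\|/n)e$ for all $i$, which contradicts (3) for large $n$. □

Unlike the mapping of Proposition 3.2, this one has constant minorants. What fails is the approximation required by Definition 2.2.

## 4. Mappings continuous on their domain

**From now on, $Y$ is finite-dimensional.** In Sections 4 and 5 we fix $\mu\in\operatorname{ri}B$ and a constant $\kappa$ satisfying (1). The first lemma is known [19, 24], and we include its short proof.

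**Lemma 4.1.** *Let $P$ be a finite-dimensional convex set, $f:P\to Y$ a $D$-convex mapping and $x_0\in\operatorname{ri}P$. There is an affine mapping $A:\operatorname{aff}P\to Y$ with $A\le f$ on $P$ and $A(x_0)=f(x_0)$.*

**Proof.** Since $B$ contains a basis of $Y^*$, the mapping $f$ is locally Lipschitz on $\operatorname{ri}P$ and differentiable on a dense subset of it. At a point $x$ of differentiability, the gradient inequalities for the functions $\nu f$, $\nu\in B$, give $f\ge f(x)+f'(x)(\cdot-x)$ on $P$. Let $x\to x_0$ and take a cluster point of the derivatives. □

**Lemma 4.2.** *Let $P$ be a polytope, $f:P\to Y$ a $D$-convex mapping and $\varphi:P\to\mathbb R$ a continuous convex function with $\mu f+\varphi\ge0$. There is an affine mapping $A$ such that $A\le f$ and $\mu A+\varphi\ge-1$ on $P$.*

**Proof.** Fix $z\in\operatorname{ri}P$. For $x\in P$ and $t\in(0,1)$, let $A_t$ be the minorant given by Lemma 4.1 at $x_t=(1-t)x+tz$. Then
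$$(1-t)\mu A_t(x)=\mu f(x_t)-t\mu A_t(z)\ge-\varphi(x_t)-t\mu f(z),$$
so $\mu A_t(x)+\varphi(x)>-1$ for small $t$. By compactness, there are affine minorants $A_1,\dots,A_k$ of $f$ with $\max_j(\mu A_j+\varphi+1)>0$ on $P$. By the convex theorem of the alternative [21, Theorem 21.1], some convex combination of the functions $\mu A_j+\varphi+1$ is nonnegative on $P$. Take for $A$ the same combination of the $A_j$. □

In the next result, a two-sided bound on the domain takes the place of the lattice order. The idea is to replace $f$ on each polytope by an affine minorant. That minorant may have a very large norm, but its coordinates are convex in every basis, so they can be treated separately.

**Theorem 4.3.** *There is a constant $c$, depending only on $D$ and $e$, with the following property. Let $f:X\to\overline Y$ be $D$-convex, $x_0\in\operatorname{dom}f$, $\eta>0$, and let $p$ be a continuous seminorm such that*
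$$\|f(x)-f(x_0)\|\le\eta\quad\text{whenever }x\in\operatorname{dom}f\text{ and }p(x-x_0)\le1 .$$
*Then there is $T\in\partial^{\rm s}_{c\eta e}f(x_0)$ with $\|T(\cdot)\|\le c\eta\,p$.*

**Proof.** We may assume that $x_0=0$, $f(0)=0$ and $\eta=1$. Choose a basis $d_1,\dots,d_m\in D$ of $Y$, scaled so that its coordinate functionals $d_j^*$ have norm at most one. Put $c_1=1+4\kappa$.

Let $P$ be a polytope with $0\in P\subset\operatorname{dom}f$. By (2) and Lemma 4.2 with $\varphi=1+p$, there is an affine $A$ such that $A\le f$ and $\mu A\ge-2-p$ on $P$.

If $x\in P$ and $p(x)\le1$, then $f(x)-A(x)\in D$ and $\mu(f(x)-A(x))\le4$. By (1), $\|A(x)\|\le c_1$. If $p(x)>1$, we write
$$A(x)=A(0)+p(x)\big(A(x/p(x))-A(0)\big).$$
It follows that $\|A(x)\|\le2c_1(1+p(x))$ for all $x\in P$.

Apply Lemma 2.5, in the scalar case, to each function $d_j^*A$ extended by $+\infty$ outside $P$. We obtain $x_j^*\in X^*$ with $|x_j^*|\le2c_1p$ and $d_j^*A\ge x_j^*-2c_1$ on $P$. Since $d_j\in D$,
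$$f(x)\ge\sum_{j=1}^m\big(x_j^*(x)-2c_1\big)d_j,\quad\forall\,x\in P. \tag{6}$$

The tuples $(x_1^*,\dots,x_m^*)$ that satisfy $|x^*_j|\le2c_1p$ and (6) thus form a nonempty weak\* compact set, which decreases as $P$ increases. The polytopes under consideration are directed by inclusion and cover $\operatorname{dom}f$. Hence one tuple satisfies (6) on all of $\operatorname{dom}f$. Take $T=\sum_jx_j^*\otimes d_j$ and $c=2c_1\sum_j\|d_j\|$. □

**Corollary 4.4.** *Let $f\in\mathrm{LC}(X,Y)$.*

(a) *$f$ has (FM) at every point of continuity of $f|_{\operatorname{dom}f}$.*

(b) *If $f|_{\operatorname{dom}f}$ is continuous, then $f$ has (FM) at every point of $X$.*

(c) *If $X$ is a Banach space and $\operatorname{dom}f$ is closed, then $f$ has (FM) on a dense $G_\delta$ subset of $\operatorname{dom}f$. In particular, $\mathcal A(f)\ne\emptyset$.*

**Proof.** Part (a) follows from Theorem 4.3.

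(b) Suppose that (FM) fails at $x$. By Lemma 2.4(b), $x\in\operatorname{cl}\operatorname{dom}f$. Take $z$ and $\bar t$ as in Lemma 2.4(d). The point $z+\bar t(x-z)$ has an open neighborhood $U$ such that $\mu f$ is bounded on $U\cap\operatorname{dom}f$. By lower semicontinuity, $U\cap\operatorname{cl}\operatorname{dom}f\subset\operatorname{dom}f$. As $[z,x]\subset\operatorname{cl}\operatorname{dom}f$, this contradicts the maximality of $\bar t$.

(c) The function $\mu f$ is finite and lower semicontinuous on the complete metric space $\operatorname{dom}f$. Its restriction is therefore continuous at each point of a dense $G_\delta$ subset. Let $x_0$ be such a point and $\eta>0$. For $x\in\operatorname{dom}f$ near $x_0$, the vector $d=f(x)-f(x_0)+\eta e$ satisfies $d\in D$ and $\mu(d)\le2\eta$. By (1), $f|_{\operatorname{dom}f}$ is continuous at $x_0$, and (a) applies. □

**Remark 4.5.** By Proposition 3.4, the exceptional set in (c) can be nonempty. Also, the assumption $\dim Y<\infty$ cannot be dropped from Theorem 4.3. Let $Y$ be the space of convergent sequences and $X=\ell^\infty$, and let $f$ be the identity on $Y$ and $+\infty_Y$ elsewhere. The linear part of a continuous affine minorant would be a bounded projection of $\ell^\infty$ onto $Y$, and it is classical that none exists.

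## 5. Coercive mappings

In this section $X$ is a Banach space. We call $f$ *coercive* if
$$f(x)\ge(\alpha\|x\|-\beta)e,\quad\forall\,x\in X, \tag{7}$$
for some $\alpha>0$ and $\beta\in\mathbb R$. We call it *supercoercive* if for every $\alpha>0$ there is $\beta$ such that (7) holds. By (2), every $f\in\mathrm{LC}(X,Y)$ with bounded domain is supercoercive.

A coercive mapping need not have any point of continuity relative to its domain, so a different argument is needed. We begin with the bounded case.

**Proposition 5.1.** *Let $f\in\mathrm{LC}(X,Y)$ be bounded on $K=\operatorname{dom}f$, and suppose that $K$ is weakly compact. Then $f$ has (FM) at every point of $K$.*

**Proof.** We may assume that the point is $0$, that $f(0)=0$, and that $\|f\|\le M$ on $K$. Fix $\theta\in(0,1/2]$. The set $(1-\theta)B+\theta\mu$ is a compact subset of $\operatorname{ri}B$, so it lies in the convex hull of finitely many $\nu_1,\dots,\nu_N\in B$.

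The space $Z=\mathcal L(Y,X)$ is isomorphic to a finite power of $X$. The sets
$$H_i=\{(\nu_i\otimes x,r):x\in K,\ \nu_if(x)\le r\le M\}\subset Z\times\mathbb R$$
are convex and weakly compact. Hence so is $H=\operatorname{co}\bigcup_iH_i$.

We claim that $(0,r)\in H$ implies $r\ge0$. After discarding zero coefficients, we have
$$\sum_it_i\,\nu_i\otimes x_i=0,\qquad r\ge\sum_it_i\nu_if(x_i),$$
with $x_i\in K$, $t_i>0$ and $\sum_it_i=1$. Evaluating the first identity at $e$ gives $\sum_it_ix_i=0$. So $0$ is in the relative interior of $P=\operatorname{co}\{x_i\}$. By Lemma 4.1 there is a linear $S:\operatorname{span}P\to Y$ with $S\le f$ on $P$. Therefore
$$r\ge\sum_it_i\nu_i(Sx_i)=\operatorname{tr}\Big(S\circ\sum_it_i\,\nu_i\otimes x_i\Big)=0,$$
which proves the claim.

Separating $(0,-\theta)$ from $H$, we get $\zeta\in Z^*$ and $b\in\mathbb R$ with $br-\zeta(W)>-b\theta$ for all $(W,r)\in H$. Since $(0,0)\in H$, we have $b>0$, and we may take $b=1$. Define $T\in\mathcal L(X,Y)$ by $\nu(Tx)=\zeta(\nu\otimes x)$ for $\nu\in Y^*$. Then $\nu_i(f-T)\ge-\theta$ on $K$ for every $i$. By the choice of the $\nu_i$,
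$$(1-\theta)\,\nu(f-T)+\theta\,\mu(f-T)\ge-\theta\quad\text{on }K,\qquad\forall\,\nu\in B.$$
With $T'=T+\frac{\theta}{1-\theta}(\mu T)\otimes e$, this becomes
$$(1-\theta)\,\nu(f-T')\ge-\theta-\theta\mu f\ge-\theta(1+M).$$
Thus $T'\in\partial^{\rm s}_{2\theta(1+M)e}f(0)$, and $\theta$ is arbitrarily small. □

For unbounded $f$, the scalarizations $\nu f$ may grow at very different rates. The following notion allows us to compare them uniformly.

**Definition 5.2.** Let $f\in\mathrm{LC}(X,Y)$ satisfy $f\ge(1+\|\cdot\|)e$, and let $V\subset B$. A point $z\in\operatorname{dom}f$ is *$V$-absorbing* if there are $\rho\in(0,1]$ and $M\in\mathbb R$ such that
$$\mu f(z+t(x-z))\le M\quad\text{whenever }x\in\operatorname{dom}f,\ \nu\in V,\ 0\le t\le\rho/\nu f(x). \tag{8}$$

**Lemma 5.3.** *Let $f$ be as in Definition 5.2.*

(a) *If $z$ is $V$-absorbing, so is $(1-a)w+az$ for all $w\in\operatorname{dom}f$ and $a\in(0,1]$.*

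(b) *There exists a $B$-absorbing point.*

**Proof.** (a) Let $z'=(1-a)w+az$ and $0\le t\le a\rho/\nu f(x)$. With $b=(1-t)a+t\in[a,1]$, we have
$$z'+t(x-z')=(1-b)w+b\Big(z+\frac tb(x-z)\Big).$$
Since $t/b\le\rho/\nu f(x)$, the value of $\mu f$ at this point is at most $\max\{\mu f(w),M\}$.

(b) Fix $\nu_0\in B$. The epigraph of $\nu_0f$ is a complete metric space, and it is the union of its closed subsets $\{(x,r):\mu f(x)\le n\}$, $n\in\mathbb N$. By Baire's theorem, one of these contains a closed ball of the epigraph for the maximum norm, with center $(z,r_0)$ and radius $\delta\in(0,1)$. Considering the points $(x,r_0+\delta)$, we obtain
$$\|x-z\|\le\delta,\quad\nu_0f(x)\le\nu_0f(z)+\delta\quad\Longrightarrow\quad\mu f(x)\le n. \tag{9}$$

We show that $z$ is $V$-absorbing, with
$$V=\Big\{\nu\in B:\|\nu-\nu_0\|<\frac{\delta}{4\kappa(n+1)}\Big\},\qquad\rho=\frac{\delta}{2(1+\|z\|)},\qquad M=n.$$
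Let $x\in\operatorname{dom}f$, $\nu\in V$, $0\le t\le\rho/\nu f(x)$ and $x_t=z+t(x-z)$. Since $\nu f\ge1+\|\cdot\|$, we have
$$\|x_t-z\|\le\delta,\qquad\nu f(x_t)\le\nu f(z)+\delta/2 .$$
Suppose that $\mu f(x_t)\le n+1$. By (1), $\|f(x_t)-f(z)\|\le2\kappa(n+1)$. The definition of $V$ then gives $\nu_0f(x_t)\le\nu_0f(z)+\delta$, and (9) yields $\mu f(x_t)\le n$.

Thus $t\mapsto\mu f(x_t)$ takes no value in $(n,n+1]$ on $[0,\rho/\nu f(x)]$. This function is finite, convex and lower semicontinuous on a compact interval, hence continuous. It is at most $n$ at $t=0$, so it is at most $n$ throughout. This proves (8).

By compactness, finitely many such sets $V_1,\dots,V_k$ cover $B$. By (a), the barycenter of the corresponding points $z_1,\dots,z_k$ is $V_j$-absorbing for every $j$. Hence it is $B$-absorbing. □

**Theorem 5.4.** *Let $X$ be a Banach space and $\dim Y<\infty$. Let $f\in\mathrm{LC}(X,Y)$ be coercive, and suppose that the sets $\{x:f(x)\le y\}$, $y\in Y$, are weakly compact (which is automatic if $X$ is reflexive). Then $f$ has (FM).*

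**Proof.** After adding a constant and rescaling, we may assume that $f\ge(1+\|\cdot\|)e$.

*Step 1: absorbing points.* Let $z$ be $B$-absorbing, with constants $\rho$ and $M$, and put $K=\{x:\mu f(x)\le M\}$. This closed convex set contains $z$. On it we have $0\le f\le\kappa Me$, so it is weakly compact. Given $\eta>0$, Proposition 5.1, applied to the restriction of $f$ to $K$, provides $T\in\mathcal L(X,Y)$ with
$$f(u)\ge f(z)-\eta e+T(u-z),\quad\forall\,u\in K.$$

Let $x\in\operatorname{dom}f$, $\nu\in B$ and $t=\rho/\nu f(x)$. By (8), $u=z+t(x-z)\in K$. Convexity gives
$$t\,\nu(f(x)-f(z))\ge\nu(f(u)-f(z))\ge t\,\nu T(x-z)-\eta .$$
Dividing by $t$, we obtain
$$(1+\eta/\rho)\,\nu f(x)\ge\nu\big(f(z)+T(x-z)\big).$$
As $\nu$ and $x$ are arbitrary, $(1+\eta/\rho)^{-1}(f(z)+T(\cdot-z))\in\mathcal A(f)$. Its value at $z$ tends to $f(z)$ as $\eta\downarrow0$. Hence $f$ has (FM) at $z$.

*Step 2: points of the domain.* By Step 1, Lemma 5.3 and Lemma 2.4(c), $f$ has (FM) at every point of $\operatorname{dom}f$.

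*Step 3: the remaining points.* Fix $z$, $\rho$, $M$ and $K$ as in Step 1, and translate so that $z=0$. Define
$$j(w)=\inf\{s>0:w\in sK\}\quad\text{for }w\in\operatorname{dom}f,$$
and $j=+\infty$ elsewhere. This function is proper, nonnegative and convex. By (8), $\rho j\le\nu f$ for all $\nu\in B$. So each continuous affine minorant $\ell$ of $j$ gives an element $\rho\ell(\cdot)e$ of $\mathcal A(f)$. By the scalar Fenchel-Moreau theorem, the lower semicontinuous hull $\bar\jmath$ of $j$ satisfies $\rho\bar\jmath\le h_\nu$ for all $\nu\in B$.

Suppose that (FM) fails at $x$, and take $\nu$ and $\bar t<1$ from Lemma 2.4(d). Then $\bar\jmath(x)<+\infty$. Hence there are $L>0$ and $w_k\in\operatorname{dom}f$ with $w_k\to x$ and $w_k/L\in K$. Choose $s\in(0,1)$ with $\bar t+sL\le1$, and put
$$z_k=(1-s)\bar tx+sw_k .$$
These points lie in $\operatorname{dom}f$, because $\bar tx$ and $w_k$ do. They are also convex combinations of $x$, $w_k/L$ and $0$. By Step 2 and the convexity of $h_\nu$,
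$$\nu f(z_k)=h_\nu(z_k)\le\max\{h_\nu(x),\kappa M\}.$$
Lower semicontinuity gives $(\bar t+s(1-\bar t))x\in\operatorname{dom}f$. This contradicts the maximality of $\bar t$. □

We can now state the classification.

**Theorem 5.5.** *Let $X$ be a Banach space and let $D$ be a closed, convex, pointed and solid cone in a finite-dimensional space $Y$.*

(a) *Every $f\in\mathrm{LC}(X,Y)$ has (FM) if and only if $D$ is simplicial or $\dim X<\infty$. In all other cases, some $f\in\mathrm{LC}(X,Y)$ has no continuous affine minorant.*

(b) *Every coercive $f\in\mathrm{LC}(X,Y)$ has (FM) if and only if $D$ is simplicial or $X$ is reflexive.*

(c) *Every $f\in\mathrm{LC}(X,Y)$ such that $f|_{\operatorname{dom}f}$ is continuous has (FM).*

**Proof.** Simplicial cones are covered by Theorem 3.3. If $\dim X<\infty$, Lemma 4.1 gives (FM) on $\operatorname{ri}\operatorname{dom}f$, and Lemma 2.4(b), (c) extends it to $X$. The rest of (a) is Proposition 3.2. Part (b) follows from Theorem 5.4 and Proposition 3.4. Part (c) is Corollary 4.4(b). □

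## 6. Moreau-Rockafellar type theorems without qualification or regularity conditions

Here $X$ is again locally convex, and $\dim Y<\infty$. For $\emptyset\neq C\subset Y$, put
$$\tau_C(\mu)=\inf_{y\in C}\mu(y),\qquad B_C=\{\mu\in\operatorname{ri}B:\tau_C(\mu)\ge0\}.$$
As in [12], $\mathcal F_D$ is the family of nonempty convex sets $C$ with $C+D=C$ and $B_C\ne\emptyset$. The Benson $(C,\varepsilon)$-proper subdifferential $\partial^{\rm Be}_{C,\varepsilon}f(x_0)$ of [11] consists of the operators $T\in\mathcal L(X,Y)$ such that
$$\operatorname{cl}\operatorname{cone}\big((f-T)(\operatorname{dom}f)+C(\varepsilon)-(f-T)(x_0)\big)\cap(-D)=\{0\}.$$

For $r\ge0$, let $\partial_r$ denote the scalar $r$-subdifferential and write
$$\Gamma_rf(x_0)(\mu)=\{T\in\mathcal L(X,Y):\mu T\in\partial_r(\mu f)(x_0)\}.$$
We use the following scalarization result of [11] (see [12, Corollary 6.5 and Theorem 6.6]). If $f$ is $D$-convex, $x_0\in\operatorname{dom}f$, $C\in\mathcal F_D$ and $\varepsilon\ge0$, then
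$$\partial^{\rm Be}_{C,\varepsilon}f(x_0)=\bigcup_{\mu\in B_C}\Gamma_{\varepsilon\tau_C(\mu)}f(x_0)(\mu). \tag{10}$$
In particular, $\Gamma_rf(x_0)(\mu)=\partial^{\rm Be}_{C,r}f(x_0)$ for the half-space $C=\{y:\mu(y)\ge1\}$.

Given $f$, $g$ and $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, we collect the sums of a proper subgradient of $f$ and a strong subgradient of $g$ with total error $r$:
$$\Sigma_r(\mu)=\bigcup_{q\in D,\ \mu(q)\le r}\big\{\Gamma_{r-\mu(q)}f(x_0)(\mu)+\partial_q^{\rm s}g(x_0)\big\}.$$
Closures in $\mathcal L(X,Y)$ refer to pointwise convergence. The next formula is modeled on the scalar one of [14].

**Theorem 6.1.** *Let $f,g\in\mathrm{LC}(X,Y)$ and $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$.*

(a) *If $g$ has (FM), then for all $C\in\mathcal F_D$ and $\varepsilon\ge0$,*
$$\partial^{\rm Be}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{\mu\in B_C}\ \bigcap_{r>\varepsilon\tau_C(\mu)}\operatorname{cl}\Sigma_r(\mu). \tag{11}$$

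(b) *If $X$ is a reflexive Banach space and $g$ is supercoercive, then (11) holds, and it remains true with the closures deleted.*

(c) *Conversely, if (11) holds for $f\equiv0$, all $C\in\mathcal F_D$ and all $\varepsilon>0$, then $g$ has (FM) at $x_0$.*

**Proof.** We may assume that $x_0=0$ and $f(0)=g(0)=0$. Fix $\mu\in\operatorname{ri}B$ and put $\varphi=\mu f+\mu g$. Then $T\in\Gamma_r(f+g)(0)(\mu)$ if and only if $\varphi^*(\mu T)\le r$.

Let $E$ be the set of pairs $(x^*,r)\in X^*\times\mathbb R$ such that $x^*-r=\ell+\mu A$, for some continuous affine minorant $\ell$ of $\mu f$ and some $A\in\mathcal A(g)$. The elements of $\mathcal A(g)$ are exactly the mappings $S-q$ with $q\in D$ and $S\in\partial^{\rm s}_qg(0)$. Therefore
$$T\in\Sigma_r(\mu)\iff(\mu T,r)\in E. \tag{12}$$
The set $E$ is convex and stable under increasing $r$. Let $k(x^*)=\inf\{r:(x^*,r)\in E\}$, a nonnegative convex function.

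(a) By the scalar Fenchel-Moreau theorem for $\mu f$ and Lemma 2.4(a) for $g$,
$$\sup_{x^*\in X^*}\{x^*(x)-k(x^*)\}=\varphi(x),\quad\forall\,x\in X.$$
Hence $\varphi^*$ is the weak\* lower semicontinuous hull of $k$.

If $\varphi^*(\mu T)<r$, there is a net $x_\alpha^*\to\mu T$ in the weak\* topology with $k(x_\alpha^*)<r$. By (12), the operators $T+(x_\alpha^*-\mu T)\otimes e$ belong to $\Sigma_r(\mu)$, and they converge pointwise to $T$. Conversely, $T\in\operatorname{cl}\Sigma_r(\mu)$ implies $\varphi^*(\mu T)\le r$. Thus
$$\Gamma_{r_0}(f+g)(0)(\mu)=\bigcap_{r>r_0}\operatorname{cl}\Sigma_r(\mu),\quad\forall\,r_0\ge0,$$
and (11) follows from (10).

(b) By Theorem 5.4, part (a) applies. If $g$ satisfies (7) and $\|x^*\|\le\alpha$, then $(x^*(\cdot)-\beta)e\in\mathcal A(g)$. As $\alpha$ is arbitrary, $k$ is bounded above on every ball, and so it is norm continuous. By convexity and reflexivity it is weak\* lower semicontinuous, whence $k=\varphi^*$. Now $\varphi^*(\mu T)<r$ already implies $T\in\Sigma_r(\mu)$.

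(c) Take $C=\{y:\mu(y)\ge1\}$, so that $B_C=\{\mu\}$ and $\tau_C(\mu)=1$. For $\varepsilon>0$ there is $x^*\in\partial_\varepsilon(\mu g)(0)$. By (10), $x^*\otimes e$ belongs to the left-hand side of (11). Hence $\Sigma_{2\varepsilon}(\mu)\ne\emptyset$, so $\partial^{\rm s}_qg(0)\neq\emptyset$ for some $q\in D$ with $\mu(q)\le2\varepsilon$. By (1), $q\le2\kappa\varepsilon e$, and $\varepsilon$ is arbitrary. □

The mappings of Propositions 3.2 and 3.4 fail (FM) at a point of their domain. Theorems 5.5 and 6.1 therefore give the following result.

**Corollary 6.2.** *Let $X$ be a Banach space and $\dim Y<\infty$. Consider the validity of (11) for all $f\in\mathrm{LC}(X,Y)$, $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, $C\in\mathcal F_D$ and $\varepsilon\ge0$.*

(a) *It holds for every $g\in\mathrm{LC}(X,Y)$ if and only if $D$ is simplicial or $\dim X<\infty$.*

(b) *It holds for every coercive $g\in\mathrm{LC}(X,Y)$ if and only if $D$ is simplicial or $X$ is reflexive.*

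(c) *It holds for every $g\in\mathrm{LC}(X,Y)$ such that $g|_{\operatorname{dom}g}$ is continuous.*

**Remark 6.3.** For $f\equiv0$ we have $\Gamma_rf(x_0)(\mu)=\{T:\mu T=0\}$ for all $r\geq 0$. Then (11) describes the gap between the proper and the strong ε-subdifferentials of $g$. It is an asymptotic counterpart of [12, Theorem 6.18] with no regularity hypothesis.

The first example below shows that, in general, no formula can produce the proper subgradients by adding operators to the strong ones.

**Example 6.4.** Let $X=\ell^2$, $Y=\mathbb R^3$, $D=\{y:y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $e=(0,0,1)$. Up to isomorphism, this is the Löwner order on symmetric $2\times2$ matrices. In Lemma 3.1 one can take
$$F=\{(\pm1,0,0)\},\qquad G=\{(0,\pm1,\sqrt2)\},\qquad\eta=1/8 .$$
Indeed, the set of points between $F-2\eta e$ and $G+2\eta e$ is convex and invariant under sign changes of the first two coordinates. If it were nonempty, it would contain a point $(0,0,h)$ with $3/4\le h\le\sqrt2-3/4$, which is impossible.

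Let $g$ be the mapping of Proposition 3.2. Since $g(0)=0$ and $g\ge-R\|\cdot\|e$, every scalarization $\nu g$ is subdifferentiable at $0$. By (10), $\partial^{\rm Be}_{C,\varepsilon}g(0)\ne\emptyset$ for all $C\in\mathcal F_D$ and $\varepsilon\ge0$. However, all the $(C,\varepsilon)$-strong subdifferentials of $g$ are empty, at every point.

The second example shows that Theorem 6.1 covers mappings outside the scope of [12], even for the Pareto order.

**Example 6.5.** Let $X=\ell^2$, $D=\mathbb R^2_+$, $e=(1,1)$ and $K=\{x:\sum_nn^2x_n^2\le1\}$. The series $\gamma(x)=\sum_nx_n$ converges uniformly on the compact set $K$. Put $g=(\gamma,-\gamma)$ on $K$ and $g=+\infty_Y$ elsewhere. Then $g\in\mathrm{LC}(X,Y)$ is supercoercive, so Theorem 6.1(b) applies.

If $T=(T_1,T_2)\in\partial_0^{\rm s}g(0)$, then $T_1=\gamma$ on $K$ by symmetry. So $T_1$ equals $1$ at every vector of the canonical basis, which is impossible. Thus $\partial^{\rm s}_0g(0)=\emptyset$, although $0\in\partial(\mu g)(0)$ for $\mu=(1/2,1/2)$.

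Consequently, the regularity hypothesis of [12, Theorems 6.10 and 6.14] fails at $0$. For $f=g$, their qualification condition fails as well. Finally, $\Sigma_0(\mu)=\emptyset$ for every $\mu$, while $\partial^{\rm Be}_{D,0}g(0)\ne\emptyset$ by (10). Hence the intersection in (11) cannot be replaced by the single value $r=\varepsilon\tau_C(\mu)$.
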